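\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\EE{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A First Moment Proof of Concentration for Importance Weighted MMD Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Concentration for Importance Weighted MMD Estimators}
\institute{}
\maketitle

\begin{abstract}
Importance weights allow a generative network to estimate its maximum mean discrepancy (MMD) from a distribution that is never sampled. Diesendruck et al.\ showed that a median of such estimates concentrates exponentially whenever the weights have a finite second moment. Their proof, like the other proofs known to us, bounds the variance of a U-statistic. We show that this step can be removed. The unbiased estimator never exceeds the squared distance between two sample means, and a one-sided bound on an unbiased estimator controls its mean error on both sides. Markov's inequality and a union bound then give the full theorem, with no loss in constants. The proof needs only pairwise independence within groups, under which the variance bound is false. We also give a short direct proof of the companion theorem for bounded weights.
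\end{abstract}

\section{Introduction}

A generative network is trained by reducing a distance between its output distribution $\Q$ and a target $\P$, and a common choice of distance is the MMD~\cite{gretton}. When the data come from a modified distribution $M\P$, Diesendruck, Elenberg, Sen, Cole, Shakkottai and Williamson~\cite{source} weight each observation $x$ by $1/M(x)$. They prove two guarantees. The first assumes bounded weights, and is an instance of Hoeffding's inequality for U-statistics. The second, which we regard as their main theorem, assumes only a second moment, and applies to the median of estimates computed on disjoint groups.

The work in the second theorem lies in showing that a single group is usually accurate. A group's estimate is a sum over pairs of observations, so its terms are dependent. The existing approach computes its variance, which is a sum over pairs of pairs. This takes one lemma to account for the overlaps, and another to bound the variance of a single term.

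We use instead the fact that the terms are inner products. With $\bar a$ and $\bar b$ the sample means of the weighted data and of the simulations in feature space, the estimate $U$ satisfies
\begin{equation}\label{eq:idea}
U\le\|\bar a-\bar b\|^2 .
\end{equation}
So the expected overshoot of $U$ is controlled by the mean squared error of a sample mean. Since $U$ is unbiased, its expected undershoot is the same number. The dependence between the terms of $U$ never has to be examined.

The paper makes three contributions: 1) We prove the main theorem of~\cite{source} without either variance lemma, and without any exponential moment inequality. 2) We show by example that the variance bound has really been eliminated, since our proof applies in a setting where that bound fails. 3) We prove the bounded weight theorem directly, by conditioning on the deviation event. This last proof saves one step of Hoeffding's classical argument, and we claim no more for it.

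\subsection{Related Work}

Both theorems are due to~\cite{source}, and the individual tools below are standard. What we have not found elsewhere is the use of \eqref{eq:idea} and unbiasedness in place of the variance computation.

\vspace{1mm}
\noindent\textbf{Medians of U-statistics:}
The median of means goes back to~\cite{ny,jvv,ams}, and analyzing it by a union bound is routine. Joly and Lugosi~\cite{joly} and Laforgue, Cl\'emen\c{c}on and Bertail~\cite{laforgue} treat general U-statistics; Proposition~2 of~\cite{laforgue} is the closest general result. In the finite variance case these papers, and the recent work~\cite{hieu}, rest on Hoeffding's variance formula or decomposition~\cite{hoeffding48} and Chebyshev's inequality. The shortest earlier route we know obtains the variance bound by counting overlapping pairs, or by comparison with an average over disjoint pairs~\cite{hoeffding63}. All of these arguments apply to kernels that are not positive definite, whereas ours uses positive definiteness, which is part of the definition of the MMD. Lerasle et al.~\cite{monk} analyze a different robust MMD estimator by empirical process methods.

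\vspace{1mm}
\noindent\textbf{Plug-in estimators:}
The right side of \eqref{eq:idea} is the weighted form of the biased estimator of~\cite{gretton}. The gap between the two sides is the usual sample variance correction, familiar from high-dimensional two-sample tests~\cite{bai}. Bounding the error of an empirical kernel mean by expanding its squared norm is also standard, and Ch\'erief-Abdellatif and Alquier~\cite{cherief} use it to handle dependent data.

\vspace{1mm}
\noindent\textbf{Concentration by conditioning:}
Hoeffding~\cite{hoeffding63} bounds the tail of a U-statistic by writing it as an average, over permutations, of means of independent terms. For bounded weights we keep his disjoint pairs and his exponential lemma, with the proof in~\cite{blm}, and replace this representation by conditioning. That device comes from information-theoretic proofs of concentration~\cite{csiszar,marton}, and Gavinsky et al.~\cite{gavinsky} apply it to sums of dependent terms.

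\section{Problem Formulation and Technical Approach}

\noindent\textbf{The problem:} Let $\P$ and $\Q$ be distributions on $\mathcal X$, and let $M>0$ satisfy $\int M\,d\P=1$. From independent observations $X_1,\dots,X_m\sim M\P$ and $Y_1,\dots,Y_m\sim\Q$, we wish to estimate the squared MMD between $\P$ and $\Q$ with exponentially small failure probability.

\vspace{1mm}
\noindent\textbf{Our approach:} We absorb the weights into the feature vectors. The task is then to estimate the squared distance between two means in a Hilbert space.

\subsection{Maximum Mean Discrepancy in Feature Space}

Let $k$ be a measurable positive definite kernel with separable reproducing kernel Hilbert space and with $k(x,x)\le K$. Define
\[
a_i=\frac{k(X_i,\cdot)}{M(X_i)},\qquad b_i=k(Y_i,\cdot).
\]
The weight cancels the density $M$, so $\EE a_i=\mu_\P:=\int k(x,\cdot)\,d\P(x)$, and likewise $\EE b_i=\mu_\Q$. We write
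\[
\Delta=\mu_\P-\mu_\Q,\qquad D=\|\Delta\|=\mathrm{MMD}(\P,\Q).
\]

\subsection{Importance Weighted Estimator for Bounded Weights}

Since $\ip{k(x,\cdot)}{k(y,\cdot)}=k(x,y)$, the importance weighted estimator of~\cite{source}, on $n\ge2$ observations from each distribution, is
\begin{equation}\label{eq:U}
U_n=\frac1{n(n-1)}\sum_{i\ne j}\bigl(\ip{a_i}{a_j}+\ip{b_i}{b_j}\bigr)-\frac2{n^2}\sum_{i,j}\ip{a_i}{b_j}.
\end{equation}
Each inner product has independent arguments, so $\EE U_n=D^2$.

\begin{theorem}\label{thm:IW}
Suppose that $0\le k\le K$ and $1/M\le W$. Let $m\ge2$ and $m_2=\lfloor m/2\rfloor$. Then for every $t>0$,
\[
\Pr\bigl(U_m-D^2>t\bigr)\le\exp\left(-\frac{2t^2m_2}{K^2(W+1)^4}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:IW}. The hypothesis $k\ge0$ appears in the proof in~\cite{source}, though not in the statement there. Section~\ref{sec:sign} shows that it is needed.

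\subsection{Robust Importance Weighted Estimator for Unbounded Weights}

Split both samples, independently of their values, into $q$ groups of equal size $n=m/q\ge2$. Evaluate \eqref{eq:U} on each group, and let $U_{\mathrm{med}}$ be any median of the $q$ results.

\begin{theorem}\label{thm:MOM}
Suppose that $W_2=\EE_{X\sim M\P}[1/M(X)^2]$ is finite, and let $\sigma^2\ge5(W_2+1)^2$ and $t>0$. If the number of groups is $q=mt^2/(8K^2\sigma^2)$, then
\[
\Pr\bigl(|U_{\mathrm{med}}-D^2|>t\bigr)\le\exp\left(-\frac{mt^2}{64K^2\sigma^2}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:MOM}. The theorem is stated in~\cite{source} with $\sigma^2=O(W_2^2+D^4)$, and the proof there corresponds to the value $\sigma^2=5(W_2+1)^2+5D^4/K^2$. Theorem~\ref{thm:MOM} covers that value, and shows that the second summand can be dropped. As the weights have mean one, $W_2\ge1$, so $5(W_2+1)^2\le20W_2^2$.

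\vspace{1mm}
\noindent\textit{Remark 1 (Cross terms).} The estimator defined in~\cite{source} is \eqref{eq:U}, but the proofs there treat $\frac1{n(n-1)}\sum_{i\ne j}\ip{a_i-b_i}{a_j-b_j}$, which omits the terms $\ip{a_i}{b_i}$. Our proofs cover this variant too. In Appendix~\ref{app:IW}, permute the pairs $(X_i,Y_i)$ jointly. In Appendix~\ref{app:MOM}, apply \eqref{eq:gram} to the vectors $a_i-b_i$.

\section{Evaluation}

This section compares the argument with earlier ones and examines its hypotheses. The proofs of the two theorems do not depend on it.

\subsection{Has the Variance Bound Really Been Removed?}

Table~\ref{tab:steps} lists the steps in the two proofs of Theorem~\ref{thm:MOM}. The central step of the earlier proof, and of the shorter variants mentioned above, is a bound of the form
\begin{equation}\label{eq:var}
\Var(U_n)=O\bigl(K^2W_2^2/n\bigr).
\end{equation}

\begin{table}[h]
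\caption{Ingredients in the proofs of Theorem~\ref{thm:MOM}.}\label{tab:steps}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Step & Proof in~\cite{source} & Appendix~\ref{app:MOM}\\
\midrule
Dependent terms & Hoeffding's variance formula and & $U_n\le\|\bar a-\bar b\|^2$\\
 & his inequality between its components & \\
Moment used & Variance of a four-term kernel & $\EE\|a_1\|^2+\EE\|b_1\|^2$\\
One group & Chebyshev's inequality & Markov's inequality\\
Median & Exponential binomial tail bound & Union bound\\
\bottomrule
\end{tabular}
\end{table}

The bound \eqref{eq:var} uses the independence of four observations at a time. Within a group, our proof uses independence only to evaluate the mean of an inner product of two vectors. It therefore proves Theorem~\ref{thm:MOM}, unchanged, for mutually independent groups whose $2n$ observations are only \emph{pairwise} independent.

In that setting \eqref{eq:var} is false. Take $\mathcal X=\{0,1\}$, $k(x,y)=xy$, $\Q\{0\}=1$, $\P\{1\}=n^{-1/2}$ and $M\P\{1\}=n^{-1}$. Then $1/M(1)=\sqrt n$ and $1/M(0)\le1$, so $K=1$ and $W_2\le2$. Let $(X_1,\dots,X_n)$ be the all-ones vector with probability $n^{-2}$, each standard basis vector with probability $n^{-1}-n^{-2}$, and zero otherwise. The $X_i$ are pairwise independent with law $M\P$. The estimate $U_n$ equals $n$ on the all-ones vector and is zero elsewhere, so $\Var(U_n)=1-n^{-2}$. Thus no argument that passes through \eqref{eq:var} can cover all the cases that ours does.

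\subsection{Does the Shorter Proof Lose Accuracy?}

It does not, and its intermediate bound \eqref{eq:mean} gives more than Theorem~\ref{thm:MOM} states. The last paragraph of Appendix~\ref{app:MOM} needs only that each group errs in each direction with probability at most $0.191$. Put $v=K(W_2+1)$. For any $q$ groups of size $n\ge2$, inequality \eqref{eq:mean} and Markov's inequality therefore show that, with probability at least $1-e^{-q/8}$,
\[
|U_{\mathrm{med}}-D^2|\le6\left(D\sqrt{\frac vn}+\frac vn\right).
\]
The error improves from order $n^{-1/2}$ to order $n^{-1}$ as the generator approaches its target. Bounds with two such rates are otherwise obtained by treating the variance components separately, as in~\cite{laforgue}.

Moreover, for $t\le4K$, which is the whole range of $D^2$, Theorem~\ref{thm:MOM} also holds with $\sigma^2=20(W_2+1)$. This is linear rather than quadratic in $W_2$. Indeed, we then have $v/n=t^2/(160K)$ and $D\le2\sqrt K$, so the right side of \eqref{eq:mean} is at most $t/\sqrt{40}+t/40<0.191\,t$.

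\subsection{Must the Kernel Be Nonnegative?}\label{sec:sign}

Theorem~\ref{thm:MOM} has no sign condition, but Theorem~\ref{thm:IW} fails without one. Take $\mathcal X=\{-1,1\}$, $k(x,y)=xy$, $M\equiv1$ and $\P\{1\}=\Q\{-1\}=0.8$, so that $K=W=1$ and $D^2=1.44$. For $m$ divisible by ten, consider the event that exactly $90\%$ of the $X_i$ equal $1$ and exactly $90\%$ of the $Y_i$ equal $-1$. On this event $U_m=2.56-O(1/m)$. By Stirling's formula its probability is $e^{-cm+O(\log m)}$, where $c=1.8\ln\frac98-0.2\ln2<0.074$. At $t=1.1$ the bound in Theorem~\ref{thm:IW} is below $e^{-0.075m}$, so it is violated for large $m$.

\section{Conclusions and Future Work}

The robust guarantee for the importance weighted MMD follows from a pointwise inequality, unbiasedness, and the mean squared error of a sample mean. The argument keeps the original constants and needs less independence. It does not directly cover the self-normalized estimator of~\cite{source}, which is biased. It would be interesting to have an equally short finite sample analysis of that estimator.

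\appendix

\section{Proof of Theorem~\ref{thm:IW}}\label{app:IW}

For $l=1,\dots,m_2$, let $H_l=\ip{a_{2l-1}-b_{2l-1}}{a_{2l}-b_{2l}}$. These variables are i.i.d.\ with mean $D^2$. They lie in $[-2WK,(W^2+1)K]$, an interval of length $R=K(W+1)^2$.

\begin{proof}
Let $A=\{U_m-D^2>t\}$, and assume $\Pr(A)>0$. Permuting the $X_i$, or separately the $Y_j$, preserves both $A$ and the law of the sample. Hence, given $A$, the terms $\ip{a_i}{a_j}$ with $i\ne j$ have a common mean $\alpha$, the terms $\ip{b_i}{b_j}$ with $i\ne j$ have a common mean $\beta$, and all terms $\ip{a_i}{b_j}$ have a common mean $\gamma$. So
\[
\EE[H_l\mid A]=\alpha+\beta-2\gamma=\EE[U_m\mid A]>D^2+t .
\]
Let $S=\sum_l(H_l-D^2)$ and $\psi(\lambda)=\log\EE e^{\lambda(H_1-D^2)}$. For $\lambda>0$, Jensen's inequality gives
\[
\Pr(A)\,e^{\lambda m_2t}\le\Pr(A)\,\EE[e^{\lambda S}\mid A]\le\EE e^{\lambda S}=e^{m_2\psi(\lambda)} .
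\]
We have $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)$ is the variance of $H_1$ under the law with density proportional to $e^{\lambda H_1}$. This variance is at most $R^2/4$, because $H_1$ is within $R/2$ of a constant. Thus $\psi(\lambda)\le\lambda^2R^2/8$, and $\lambda=4t/R^2$ yields $\Pr(A)\le e^{-2m_2t^2/R^2}$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:MOM}}\label{app:MOM}

For one group, let $\bar a$ and $\bar b$ be the sample means and let $\xi=\bar a-\bar b-\Delta$. Put $v=K(W_2+1)$. We write $Z_\pm=\max(\pm Z,0)$, so that $\EE Z_+=\EE Z_-=\frac12\EE|Z|$ whenever $\EE Z=0$.

\begin{proof}
Since $\sum_i\|a_i\|^2\ge n\|\bar a\|^2$,
\begin{equation}\label{eq:gram}
\sum_{i\ne j}\ip{a_i}{a_j}=n^2\|\bar a\|^2-\sum_i\|a_i\|^2\le n(n-1)\|\bar a\|^2 .
\end{equation}
The same holds for the $b_i$, so $U_n\le\|\bar a-\bar b\|^2=D^2+2\ip\Delta\xi+\|\xi\|^2$. Distinct centered vectors $a_i-\mu_\P$, $b_j-\mu_\Q$ have inner products of mean zero, so $\EE\|\xi\|^2=u/n$, where
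\[
u=\EE\|a_1\|^2+\EE\|b_1\|^2-\|\mu_\P\|^2-\|\mu_\Q\|^2\le v-D^2/2 .
\]
Here we used $D^2\le2\|\mu_\P\|^2+2\|\mu_\Q\|^2$. Both $U_n-D^2$ and $\ip\Delta\xi$ have mean zero. Taking positive parts and using Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
\EE(U_n-D^2)_-=\EE(U_n-D^2)_+\le\EE|\ip\Delta\xi|+\EE\|\xi\|^2\le D\sqrt{\frac un}+\frac un .
\end{equation}
As $n\ge2$ and $t=\sqrt{8/n}\,K\sigma\ge\sqrt{40/n}\,v$, the right side is at most
\[
\frac1{\sqrt n}\left(\frac{D^2+u}2+\frac u{\sqrt2}\right)\le\frac{1+\sqrt2}2\cdot\frac v{\sqrt n}\le pt,\qquad p=0.191 .
\]
By Markov's inequality, each of the events $U_n>D^2+t$ and $U_n<D^2-t$ has probability at most $p$.

If the median errs by more than $t$, then some $r=\lceil q/2\rceil$ groups all err by more than $t$ in the same direction. The groups are independent, $\binom qr\le2^{q-1}$, and $4p<e^{-1/4}$. A union bound therefore gives
\[
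\Pr\bigl(|U_{\mathrm{med}}-D^2|>t\bigr)\le2\binom qr p^{r}\le(4p)^{q/2}\le e^{-q/8},
\]
and $q/8=mt^2/(64K^2\sigma^2)$. \qed
\end{proof}

\end{document}
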